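# Minimax Regret of Two-Point Convex Optimization beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when each loss is known only through two of its values. For Lipschitz losses on the Euclidean ball of $\mathbb R^d$, the minimax regret after $n$ rounds is known to be of order $\sqrt{dn}$. For the $\ell_1$ norm, the best lower and upper bounds have been $\sqrt{dn/\log d}$ and $\sqrt{dn\log d}$. We close this gap: the rate is $\sqrt{dn}$.

For $n\ge d\log^2(1+d)$, the same rate holds with universal constants on the unit ball of every $d$-dimensional subspace of $L_1$ or of a 2-concave lattice, and for the Schatten norms of index at most two. The strategy is mirror descent, with queries drawn from an ellipsoid that is refitted inside the unit ball in every round. The lower bound holds for every norm. For the $\ell_1$ norm we also find the rate with $k$ values per round, which is $\sqrt{n(d/k+\log d)}$. Finally, we show that the extra logarithm is necessary if the query directions are drawn in advance, or if an adaptive adversary may choose the comparator after the game.

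## 1 Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$, and a compact convex set $K\subset B$. In each of $n$ rounds, a forecaster picks a point $X_t\in K$ while an adversary picks a convex function $f_t$ that is 1-Lipschitz for this norm. The forecaster pays $f_t(X_t)$. It sees no gradient, only the values of $f_t$ at $k$ points of its choice. This feedback model, described in Figure 1, is due to Agarwal, Dekel and Xiao (2010). We call the case $k=2$ the *two-point game*.

> **Known to both players:** the norm, the set $K$, and the integers $k$ and $n$.
>
> In round $t=1,\dots,n$:
> 1. The forecaster draws $X_t\in K$ and queries $Y_{t,1},\dots,Y_{t,k}\in\mathbb R^d$.
> 2. Without seeing this draw, the adversary picks a convex 1-Lipschitz $f_t:\mathbb R^d\to\mathbb R$.
> 3. The forecaster pays $f_t(X_t)$ and is shown only $f_t(Y_{t,1}),\dots,f_t(Y_{t,k})$.

*Figure 1: The $k$-point game.*

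Our main measure of performance is the regret
$$\overline R_n=\mathbb E\sum_{t=1}^nf_t(X_t)-\min_{u\in K}\mathbb E\sum_{t=1}^nf_t(u).$$
We also consider the *hindsight regret*
$$R_n=\mathbb E\Big[\sum_{t=1}^nf_t(X_t)-\min_{u\in K}\sum_{t=1}^nf_t(u)\Big]\ \ge\ \overline R_n .$$
The two agree when the losses are fixed before the game. In general the adversary may react to earlier rounds. If the $f_t$ are i.i.d., the average of the $X_t$ minimizes $\mathbb Ef_1$ up to an expected error $\overline R_n/n$, so the game includes zeroth-order stochastic optimization.

With access to gradients, the minimax regret is of order $\sqrt n$ for the Euclidean norm and $\sqrt{n\log d}$ for the $\ell_1$ norm. Duchi, Jordan, Wainwright and Wibisono (2015) and Shamir (2017) showed that in the Euclidean case two-point feedback costs exactly a factor $\sqrt d$. For the $\ell_1$ norm, their work gives a lower bound $\sqrt{dn/\log d}$ and an upper bound $\sqrt{dn}\log d$. Akhavan, Chzhen, Pontil and Tsybakov (2022) lowered the latter to $\sqrt{dn\log d}$ on the simplex. This is again $\sqrt d$ times the rate with gradients, so one might expect it to be optimal.

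We show that it is not, and that the Euclidean rate holds for a large family of norms.

**Definition 1.** A norm on $\mathbb R^d$ is *2-concave* if $\|x\|=N(Ax)$, where $A$ is an $m\times d$ matrix, $m$ is arbitrary, and $N$ is a norm on $\mathbb R^m$ with two properties: it is invariant under sign changes of the coordinates, and $z\mapsto N(\sqrt{z_1},\dots,\sqrt{z_m})^2$ is concave on $[0,\infty)^m$.

**Example.** The $\ell_q$ norms with $1\le q\le2$ are 2-concave. So are the group lasso norms, with or without overlaps, and all norms $\|Ax\|_1$, such as the fused lasso. Every finite-dimensional subspace of $L_1$ has a norm within a factor two of the last form. Changing the norm by a constant factor changes the regret bounds by a constant factor.

| | Euclidean | $\ell_1$ | 2-concave | Schatten, $q\le 2$ | Any norm |
|---|---|---|---|---|---|
| Lower bound | $\sqrt{dn}$ | $\boldsymbol{\sqrt{dn}}$ | $\boldsymbol{\sqrt{dn}}$ | $\boldsymbol{\sqrt{dn}}$ | $\boldsymbol{\sqrt{dn}}$ |
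| Upper bound | $\sqrt{dn}$ | $\boldsymbol{\sqrt{dn}}$ | $\boldsymbol{\sqrt{dn}}$ | $\boldsymbol{\sqrt{dn}}$ | – |

*Table 1: Minimax $\overline R_n$ in the two-point game with $K=B$, up to universal constants. Bold entries are, to our knowledge, new. Both tables assume $n\ge d\log^2(1+d)$. For the $\ell_1$ column, $n\ge d$ suffices.*

| | $\ell_1$, $k$ points, $\overline R_n$ | $\ell_1$, $k$ points, $R_n$ | $\ell_q$, fixed $q<2$, two points, $\overline R_n$ | $\ell_2$, two points, $\overline R_n$ |
|---|---|---|---|---|
| Lower bound | $\boldsymbol{\sqrt{n(d/k+\log d)}}$ | $\boldsymbol{\sqrt{n(d/k)\log d}}$ | $\boldsymbol{d^{1/q-1/2}\sqrt n}$ | $\boldsymbol{\sqrt{n\log d}}$ |
| Upper bound | $\boldsymbol{\sqrt{n(d/k+\log d)}}$ | $\sqrt{n(d/k)\log d}$ | $\boldsymbol{d^{1/q-1/2}\sqrt n}$ | $\sqrt{n\log d}$ |

*Table 2: Minimax rates when $K$ is the simplex or the $\ell_1$ ball, for losses that are Lipschitz in the indicated norm.*

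The paper has three parts. We begin with a general strategy in which the sampling ellipsoid is chosen separately from the regularizer. We then construct a regularizer and ellipsoids for each setting of Tables 1 and 2. The last part proves the lower bounds. The results have the following consequences.

- With gradients, the $\ell_1$ ball is harder than the Euclidean ball. With two values they are equally hard, and no unit ball is easier.
- For the $\ell_1$ norm, $d/\log d$ values per round are, up to a constant factor, necessary and sufficient to match the regret obtained with gradients.
- No choice of a fixed distribution of query directions can improve on $\sqrt{dn\log d}$. The directions must depend on the data.

**Notation.** We assume $2\le k\le d\le n$. The letters $c,C$ denote positive universal constants that may change from line to line. The Euclidean norm is $|v|$, and $|v|_A=(v^TAv)^{1/2}$. The dual norm is $\|\cdot\|_*$, with unit ball $B_*$. The $\ell_1$ and $\ell_2$ unit balls are $B_1$ and $B_2$. We write $h$ for differential entropy and $I$ for mutual information.

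## 2 Mirror descent with inscribed ellipsoids

All our upper bounds come from one strategy, which we call MIEL (MIrror descent with ELlipsoids). Say that a positive definite matrix $Q$ is *admissible* if $\|v\|\le|v|_Q$ for all $v$. This means that the ellipsoid $\{|v|_Q\le1\}$ lies inside $B$. For a convex differentiable $F$, let $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$.

> **Parameters:** a strictly convex $C^2$ function $F$ on a neighborhood of $K$, and an admissible matrix $Q_x$ for every $x\in K$.
>
> Set $\delta=1/n$ and $X_1=\arg\min_KF$. In round $t$, with $Q=Q_{X_t}$:
>
> (a) Play $X_t$.
>
> (b) Draw $S$ uniformly from the Euclidean unit sphere and use two queries to compute
> $$G=\frac d{2\delta}\Big(f_t(X_t+\delta Q^{-1/2}S)-f_t(X_t-\delta Q^{-1/2}S)\Big)Q^{1/2}S .$$
> Do this for $\lfloor k/2\rfloor$ independent draws, and let $\tilde g_t$ be the average of the results.
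>
> (c) Set $X_{t+1}=\arg\min_{y\in K}\{\langle\tilde g_t,y\rangle+D_F(y,X_t)\}$.

*Figure 2: The strategy MIEL.*

When $Q$ is a multiple of the identity, $G$ is the estimate of Agarwal et al. (2010), and our moment bound follows the concentration argument of Shamir (2017). Ellipsoids that move with the iterate were used by Abernethy, Hazan and Rakhlin (2008) and by Saha and Tewari (2011), with $Q_x$ proportional to $\nabla^2F(x)$. We need a different choice.

Every smaller value of $\delta$ gives the same guarantees. If $K$ has nonempty interior, one can therefore run MIEL on a slightly contracted copy of $K$ and keep all queries inside $K$. This changes the bounds by an additive constant, even if the losses are charged at the queries.

In the next lemma, expectations are conditional on the past and on $f_t$.

**Lemma 2.** Let $g_t=\mathbb EG$. Then $\|g_t\|_*\le1$, and $f_t(X_t)-f_t(u)\le\langle g_t,X_t-u\rangle+\delta$ for all $u$. There is a universal $C_0$ such that, for all $p\ge1$ and all positive semidefinite $A$,
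$$\big(\mathbb E|G|_A^p\big)^{1/p}\le C_0\,p\,\sqrt{\operatorname{tr}(AQ)} .\tag{1}$$

**Proof.** Let $\tilde f(x)=\mathbb Ef_t(x+\delta Q^{-1/2}U)$ with $U$ uniform on $B_2$. This function is convex and 1-Lipschitz, and admissibility gives $f_t\le\tilde f\le f_t+\delta$. By the divergence theorem, as in Flaxman, Kalai and McMahan (2005), and by the symmetry of $S$, we have $g_t=\nabla\tilde f(X_t)$. The first two claims follow.

Write $G=d\,\psi(S)Q^{1/2}S$. The function $\psi$ is odd, and by admissibility it is 1-Lipschitz for the Euclidean norm. By Lévy's concentration inequality (Ledoux, 2001), every odd 1-Lipschitz function of $S$ has $L_p$ norm at most $C\sqrt{p/d}$. Let $(\lambda_i,v_i)$ be the eigenpairs of $Q^{1/2}AQ^{1/2}$, so that
$$|G|_A^2=d^2\psi(S)^2\sum_i\lambda_i\langle v_i,S\rangle^2.$$
By the triangle inequality, the sum has $L_p$ norm at most $Cp\operatorname{tr}(AQ)/d$. The Cauchy–Schwarz inequality now gives (1). ∎

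Define the stability term
$$\Gamma_F(x,z)=\max_{y\in K}\{\langle z,x-y\rangle-D_F(y,x)\},$$
and let $\operatorname{osc}F=\max_KF-\min_KF$ and $Z_t=\tilde g_t-g_t$.

**Theorem 3.** MIEL satisfies
$$\overline R_n\le1+\operatorname{osc}F+\sum_{t=1}^n\mathbb E\,\Gamma_F(X_t,\tilde g_t).$$
The same bound holds for $R_n$ after adding $\mathbb E\|\sum_tZ_t\|_*$.

**Proof.** For $u\in K$, the optimality condition in step (c) reads
$$\langle\tilde g_t,X_{t+1}-u\rangle\le D_F(u,X_t)-D_F(u,X_{t+1})-D_F(X_{t+1},X_t).$$
Add $\langle\tilde g_t,X_t-X_{t+1}\rangle$ to both sides and sum over $t$. Since $D_F(u,X_1)\le\operatorname{osc}F$, Lemma 2 gives
$$\sum_t\big(f_t(X_t)-f_t(u)\big)\le1+\operatorname{osc}F+\sum_t\Gamma_F(X_t,\tilde g_t)+\sum_t\langle Z_t,u-X_t\rangle .$$
The $Z_t$ are martingale differences and $\|u\|\le1$. Both claims follow. ∎

To second order, $\Gamma_F(x,z)$ is at most $\frac12z^T\nabla^2F(x)^{-1}z$. In view of (1), we should look for an admissible $Q_x$ that makes $\operatorname{tr}(Q_x\nabla^2F(x)^{-1})$ small.

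Higher-order terms will be handled with the function $\omega(a)=a-\log(1+a)$. It satisfies $\omega(a)\ge\min(a,a^2)/4$ for $a\ge0$. Considering $a\le1$ and $a>1$ separately, we get
$$ab-\omega(a)/\eta\le\eta b^2\qquad\text{for all }a,b\ge0\text{ and }\eta>0\text{ with }4\eta b\le1.\tag{2}$$

## 3 Games on the $\ell_1$ Ball

In this section $K$ is any compact convex subset of $B_1$, for instance the simplex. The proofs are in Appendix A.

For $x\in K$, put $w_i=|x_i|+1/d$, so that $\sum_iw_i\le2$. For $\alpha\in[1,2]$, define
$$F_\alpha(x)=\sum_{i=1}^d\phi_\alpha(x_i),\qquad\phi_\alpha''(s)=(|s|+1/d)^{-\alpha},\qquad\phi_\alpha(0)=\phi_\alpha'(0)=0 .$$
These are shifted and symmetrized polynomial potentials. Polynomial potentials remove the logarithm from the regret of the $d$-armed bandit (Audibert and Bubeck, 2010), and we use them in the mirror descent form given by Audibert, Bubeck and Lugosi (2011). The device of adding two regularizers appears in Bubeck, Cohen and Li (2018).

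**Theorem 4 ($\ell_1$ norm, $k$ points).** Take $Q_x=2\operatorname{diag}(1/w_i)$ and $F=F_1/\eta_1+F_2/\eta_2$, where $\eta_1=\frac14\sqrt{\log(1+d)/n}$ and $\eta_2=\sqrt{dk/n}$. Then
$$\overline R_n\le C\sqrt{n\,(d/k+\log d)}\qquad\text{and}\qquad R_n\le C\sqrt{n\,(d/k)\log d}.$$

This choice gives $\operatorname{tr}(Q_x\nabla^2F_2(x)^{-1})\le4$. In contrast, an admissible multiple of the identity or of $\nabla^2F_2(x)$ gives a trace of at least $d\sum_iw_i^2$, which exceeds $d$ at a vertex.

**Theorem 5 ($\ell_q$ norm, two points).** Let $q\in[1,2]$, $\alpha=2/q$ and $\Lambda=\min\{\log(1+d),1/(\alpha-1)\}$, and assume $n\ge\Lambda d$. Take $Q_x=2\operatorname{diag}(w_i^{1-\alpha})$ and $F=F_\alpha/\eta$, where $\eta=\sqrt{\Lambda d^{\alpha-1}/n}$. Then
$$\overline R_n\le C\,d^{1/q-1/2}\sqrt{\Lambda n}.$$

On the simplex with the $\ell_1$ norm there is a second route to the two-point rate. After smoothing over a small cube, two values give an unbiased estimate in $[-1,1]$ of any one partial derivative. This turns the game into a bandit problem with decoupled exploration, for which Rouyer and Seldin (2020) obtain regret of order $\sqrt{dn}$. That route depends on the coordinates. The ellipsoids do not, which allows the results of the next section.

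## 4 Games in Other Norms

Here $k=2$. For the $\ell_q$ ball with $1<q\le2$, Akhavan et al. (2022) obtain regret of order $\sqrt{dn}$, with a constant that diverges as $q\to1$. The constants below are universal. The proofs are in Appendix B.

We use self-concordance only through the following inequality (Nesterov, 2004, Theorem 4.1.7): a self-concordant function $F_0$ satisfies
$$D_{F_0}(y,x)\ge\omega\big(|y-x|_{\nabla^2F_0(x)}\big).\tag{3}$$

**Theorem 6.** Let $F_0$ be self-concordant, with positive definite Hessian, on an open convex set containing $K$. Assume that $\operatorname{osc}F_0\le2d$. Let $\kappa\ge1$, and assume that every $x\in K$ has an admissible $Q_x$ with $\operatorname{tr}(Q_x\nabla^2F_0(x)^{-1})\le\kappa^2$. Then for every $n\ge1$ there is an instance of MIEL with
$$\overline R_n\le C\kappa\big(\sqrt{dn}+d\log d\big).$$

For 2-concave norms we take $F_0$ to be the entropic barrier (Bubeck and Eldan, 2015) of the enlarged ball $2B$. Its inverse Hessian is the covariance of a log-concave random vector in $2B$, and we fit the ellipsoid to this covariance. We make no claim about the running time of this instance.

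**Theorem 7 (2-concave norms).** For every 2-concave norm and every compact convex $K\subset B$, an instance of MIEL has $\overline R_n\le C(\sqrt{dn}+d\log d)$.

For matrices we use a shifted log-determinant. The case $q=1$ of the next theorem covers the trace norm ball and the set of density matrices.

**Theorem 8 (Schatten norms).** Consider the Schatten $q$-norm on real $r\times r$ matrices, where $1\le q\le2$ and $d=r^2$. For every compact convex $K\subset B$, there is a strategy with $\overline R_n\le C(\sqrt{dn}+d\log d)$.

All these norms have a bounded cotype 2 constant. We do not know whether that property alone implies regret of order $\sqrt{dn}$.

## 5 Lower Bounds

Function values are observed exactly, so the adversary needs noise with a smooth distribution. Gaussian noise, as used by Duchi et al. (2015), must be scaled down by $\sqrt{\log d}$ to fit in the cube. We build bounded noise from the density
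$$\varphi(z)=\tfrac{15}{16}(1-z^2)^2,\qquad z\in[-1,1],$$
which has variance $1/7$ and Fisher information $\int(\varphi')^2/\varphi=10$.

Our first lower bound applies to every norm. As in Shamir (2013), curvature of the losses turns optimization into estimation.

**Theorem 9.** Let $k=2$, let the norm be arbitrary, and put $\rho=(\operatorname{vol}K/\operatorname{vol}B)^{1/d}$. For every forecaster there is an i.i.d. adversary such that
$$\overline R_n\ge c\,\rho^2\sqrt{dn}.$$

**Proof.** We may assume that $\rho>0$.

*First step: a Euclidean structure.* We use Milman's theorem on $M$-ellipsoids (Milman, 1986; Pisier, 1989, Chapter 7). After a linear change of variables, which does not affect the game, $C^d$ translates suffice to cover $B$ by $B_2$, to cover $B_2$ by $B$, and to cover $B_2$ by $B_*$.

Put $L=B_2\cap B_*$, and call a set of the form $(a+B_2)\cap(b+B_*)$ a cell. Two points of a cell differ by an element of $2L$. Since $B_2$ is covered by $C^d$ cells and $\operatorname{vol}B_2\ge(2/\sqrt d)^d$, we have
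$$\operatorname{vol}L\ge(c/\sqrt d)^d.\tag{4}$$
The set $K\subset B$ is covered by $C^{2d}$ cells, and $\operatorname{vol}K\ge\rho^dC^{-d}\operatorname{vol}B_2$. Choose $x_0\in K$ in the cell that contains the largest part of $K$. Then $\Theta=(K-x_0)\cap2L$ satisfies
$$\operatorname{vol}\Theta\ge(c\rho/\sqrt d)^d.\tag{5}$$

*Second step: the adversaries.* Let
$$H(x)=\max_{v\in2L}\{\langle v,x\rangle-|v|^2/2\},$$
and let $\Pi(x)$ be the maximizer. The function $H$ is convex and 2-Lipschitz. By strong concavity in $v$, every $\theta\in\Theta$ satisfies
$$H(x)-\langle\theta,x\rangle+|\theta|^2/2\ge|\theta-\Pi(x)|^2/2,\tag{6}$$
and the left side vanishes at $x=\theta$.

Let $\xi_t=\sum_{j=1}^6\zeta_{t,j}W_{t,j}$, where the $\zeta_{t,j}$ have density $\varphi$, the $W_{t,j}$ are uniform on $L$, and all are independent. With $\varepsilon=\sqrt{d/n}\le1$, the adversary indexed by $\theta\in\Theta$ plays
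$$f_t(x_0+x)=\tfrac1{10}\big(\varepsilon H(x)+\langle\xi_t-\varepsilon\theta,x\rangle\big).$$
These losses are convex and 1-Lipschitz. Comparing with the point $x_0+\theta\in K$ and using (6), we get
$$\overline R_n\ge\frac\varepsilon{20}\sum_{t=1}^n\mathbb E|\theta-\Pi(X_t-x_0)|^2.\tag{7}$$
From now on $\theta$ is uniform on $\Theta$. By conditioning on its randomization, we may take the forecaster to be deterministic.

*Third step: the information is at most $Cd$.* Let $\Sigma$ be the covariance of $W_{1,1}$. Choose a $2\times d$ matrix $A_t$, determined by the past, such that $A_t\Sigma A_t^T$ is the identity and the row space of $A_t$ contains $Y_{t,1}-x_0$ and $Y_{t,2}-x_0$. The vector $O_t=A_t(\xi_t-\varepsilon\theta)$ then determines both observed values. Write $\mathcal H_t=(O_1,\dots,O_t)$.

To handle adaptive queries, we introduce $\theta'=\theta+Z$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $\theta$ and of the game. The chain rule gives
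$$I(\theta;\mathcal H_n)\le I(\theta;\theta')+\sum_{t=1}^nI(\theta;O_t\mid\theta',\mathcal H_{t-1}).$$
Gaussians maximize entropy for given second moments, and $\mathbb E|\theta'|^2\le5$. Together with (4), this yields
$$I(\theta;\theta')=h(\theta')-h(Z)\le\frac d2\log\frac{10\pi e}d-\log\operatorname{vol}L\le Cd .$$

Given $\theta'$ and $\mathcal H_{t-1}$, observing $O_t$ is equivalent to observing
$$O_t'=O_t+\varepsilon A_t\theta'=A_t\xi_t+\varepsilon A_tZ.$$
Since $\xi_t$ is independent of $(\theta,\theta',\mathcal H_{t-1})$,
$$I(\theta;O_t\mid\theta',\mathcal H_{t-1})\le I(\theta,\theta';O_t'\mid\mathcal H_{t-1})=I(A_tZ;O_t'\mid\mathcal H_{t-1}).$$
Given $\mathcal H_{t-1}$ alone, $A_tZ$ is a standard Gaussian vector in $\mathbb R^2$. The vectors $A_tW_{t,j}$ are independent and log-concave, with identity covariance. Lemma 13 in Appendix D therefore bounds the last expression by $480\varepsilon^2$. As $n\varepsilon^2=d$, we conclude that $I(\theta;\mathcal H_n)\le Cd$.

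*Fourth step: the estimation error.* For any function $\hat\theta$ of $\mathcal H_n$,
$$\frac d2\log\frac{2\pi e\,\mathbb E|\theta-\hat\theta|^2}d\ge h(\theta-\hat\theta)\ge h(\theta\mid\mathcal H_n)\ge\log\operatorname{vol}\Theta-Cd .$$
By (5), $\mathbb E|\theta-\hat\theta|^2\ge c\rho^2$. Inserting this in (7) proves the bound on average over $\theta$, and hence for some $\theta$. ∎

The remaining theorems concern any $K$ with $\{e_1,\dots,e_d\}\subset K\subset B_1$. They use only linear losses and are proved in Appendix C.

**Theorem 10.** For the $\ell_1$ norm, every forecaster has $\overline R_n\ge c\sqrt{n(d/k+\log d)}$ against some i.i.d. adversary. For the $\ell_q$ norm and $k=2$, every forecaster has $\overline R_n\ge c\,d^{1/q-1/2}\sqrt n$ against some i.i.d. adversary.

The proofs of Theorems 9 and 10 apply equally to a point output after the last round. Divided by $n$, these bounds therefore hold for stochastic optimization.

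Say that a forecaster has a *fixed design* if it draws the directions of all the vectors $Y_{t,j}-Y_{t,1}$ before the game, and uses only the differences $f_t(Y_{t,j})-f_t(Y_{t,1})$. The two-point strategies of Agarwal et al. (2010), Duchi et al. (2015), Shamir (2017) and Akhavan et al. (2022) are of this kind.

**Theorem 11.** Consider the $\ell_1$ norm, and let $r_n=\min\{n,\sqrt{n(d/k)\log d}\}$.

(a) Every forecaster with a fixed design has $\overline R_n\ge c\,r_n$ against some i.i.d. adversary.

(b) Every forecaster has $R_n\ge c\,r_n$ against some adaptive adversary.

Part (b) has a counterpart for ordinary bandits. Bacchiocchi, Cesari and Colomboni (2026) show that there a logarithm is necessary in high-probability bounds against adaptive adversaries.

Our last result shows that the logarithm in Theorem 5 is needed at $q=2$.

**Theorem 12.** For the Euclidean norm, $k=2$ and $n\ge d\log d$, every forecaster has $\overline R_n\ge c\sqrt{n\log d}$ against some adaptive adversary.

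## Appendix A. Proofs for Section 3

Both proofs use the following two estimates. Integrating $\phi_\alpha''$ bounds $|\phi_\alpha'|$ on $[-1,1]$. Since $K\subset B_1$, this gives
$$\operatorname{osc}F_\alpha\le d^{\alpha-1}\min\{\log(1+d),1/(\alpha-1)\}.\tag{8}$$

Next, let $x,y\in K$ and $v_i=|y_i-x_i|\le2$. At distance $s$ from $x_i$ we have $\phi_\alpha''\ge(w_i+s)^{-\alpha}\ge w_i^{2-\alpha}(w_i+s)^{-2}$. Therefore
$$D_{\phi_\alpha}(y_i,x_i)\ge w_i^{2-\alpha}\int_0^{v_i}\frac{v_i-s}{(w_i+s)^2}\,ds=w_i^{2-\alpha}\,\omega(v_i/w_i).$$
Apply (2) to coordinate $i$, with $a=v_i/w_i$, $b=w_i|z_i|$, and $\eta w_i^{\alpha-2}$ in place of $\eta$. When the condition in (2) fails, bound the contribution of that coordinate by $2|z_i|$. We obtain
$$\Gamma_{F_\alpha/\eta}(x,z)\le\sum_i\Big(\eta w_i^\alpha z_i^2+2|z_i|\,\mathbb 1\{4\eta w_i^{\alpha-1}|z_i|>1\}\Big).\tag{9}$$
Since $\mathbb 1\{s>1\}\le s^3$ for $s\ge0$, it follows that
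$$\Gamma_{F_\alpha/\eta}(x,z)\le\sum_i\Big(\eta w_i^\alpha z_i^2+128\,\eta^3w_i^{3\alpha-3}z_i^4\Big).\tag{10}$$

### Proof of Theorem 4

The matrix $Q_x$ is admissible because $\|v\|_1^2\le(\sum_iw_i)\sum_iv_i^2/w_i$. By the definition of $\Gamma$,
$$\Gamma_F(X_t,\tilde g_t)\le\Gamma_{F_1/\eta_1}(X_t,g_t)+\Gamma_{F_2/\eta_2}(X_t,Z_t).$$
Since $\|g_t\|_\infty\le1$ and $\eta_1\le1/4$, (9) bounds the first term by $2\eta_1$.

By (1) with $A=e_ie_i^T$, the coordinate $G_i$ has conditional $L_p$ norm at most $Cp/\sqrt{w_i}$. The vector $Z_t$ is an average of $k'=\lfloor k/2\rfloor\ge k/3$ centered independent copies of $G$. Conditionally on the past and on $f_t$, we thus have
$$\mathbb EZ_{t,i}^2\le\frac C{kw_i},\qquad\mathbb EZ_{t,i}^4\le\frac C{(kw_i)^2}.$$
By (10), the second term has mean at most $C(\eta_2/k+\eta_2^3/k^2)$. This is at most $C\eta_2/k$, because $\eta_2^2\le k$. Theorem 3 and (8) give
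$$\overline R_n\le1+\frac{\log(1+d)}{\eta_1}+\frac d{\eta_2}+2n\eta_1+\frac{Cn\eta_2}k,$$
which is the first claim.

For the second claim, each coordinate of $k'\sum_tZ_t$ is a sum of $nk'$ martingale differences. Since $w_i\ge1/d$, their conditional $L_p$ norms are at most $Cp\sqrt d$. Their conditional moment generating functions are therefore at most $e^{C\lambda^2d}$ for $|\lambda|\le c/\sqrt d$. For positive $\lambda$ in this range,
$$\mathbb E\Big\|\sum_tZ_t\Big\|_\infty\le\frac{\log(2d)}{\lambda k'}+C\lambda dn .$$
Take $\lambda=c\sqrt{\log(2d)/(dnk')}$, which is allowed because $n\ge d$. ∎

### Proof of Theorem 5

Hölder's inequality gives $\|v\|_q^2\le(\sum_iw_i)^{\alpha-1}\sum_iw_i^{1-\alpha}v_i^2$, so $Q_x$ is admissible. By (1), $G_i$ has conditional $L_p$ norm at most $Cp\,w_i^{(1-\alpha)/2}$. By (10), the conditional mean of $\Gamma_F(X_t,\tilde g_t)$ is then at most
$$C\sum_i\big(\eta w_i+\eta^3w_i^{\alpha-1}\big).$$
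The assumption on $n$ gives $\eta^2\le d^{\alpha-2}\le w_i^{2-\alpha}$, so this is at most $C\eta$. Theorem 3 and (8) yield $\overline R_n\le1+\Lambda d^{\alpha-1}/\eta+Cn\eta$. ∎

## Appendix B. Proofs for Section 4

### Proof of Theorem 6

By John's theorem there is a matrix $J$ with $\|v\|\le|v|_J\le\sqrt d\,\|v\|$ for all $v$. A matrix $Q$ is admissible exactly when $|g|_{Q^{-1}}\le\|g\|_*$ for all $g$. Hence
$$Q_x'=2(Q_x^{-1}+J^{-1})^{-1}$$
is admissible. It also satisfies $Q_x'\preceq2Q_x$ and $Q_x'\preceq2J$. Run MIEL with the matrices $Q_x'$ and with
$$F=F_0/\eta,\qquad\eta=\frac{\min\{\sqrt{d/n},\,1/\log d\}}{24eC_0\kappa}.$$

Fix a round, condition on the past and on $f_t$, and put $b=|G|_{\nabla^2F_0(X_t)^{-1}}$. By (1), $b$ has $L_p$ norm at most $2C_0p\kappa$.

If $4\eta b\le1$, then (2) and (3) give $\Gamma_F(X_t,G)\le\eta b^2$. In all cases,
$$|\langle G,v\rangle|\le d\,|v|_{Q'_{X_t}}\le d\sqrt{2d}\,\|v\|,$$
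so $\Gamma_F(X_t,G)\le3d^{3/2}$.

Let $p=1/(8eC_0\eta\kappa)$, which is at least $3\log d$. Markov's inequality gives $\mathbb P(4\eta b>1)\le e^{-p}$. Therefore
$$\mathbb E\,\Gamma_F(X_t,G)\le C\eta\kappa^2+3d^{3/2}e^{-p}\le C\eta\kappa^2+6/p\le C\eta\kappa^2 .$$
Theorem 3 gives $\overline R_n\le1+2d/\eta+Cn\eta\kappa^2$, as required. ∎

### Proof of Theorem 7

Let $U$ be uniform on $2B$, and define
$$F_0(x)=\sup_{\theta\in\mathbb R^d}\big\{\langle\theta,x\rangle-\log\mathbb Ee^{\langle\theta,U\rangle}\big\}.$$
We use two known properties (Bubeck and Eldan, 2015; Chewi, 2023). First, $F_0$ is self-concordant on the interior of $2B$. Second, $\nabla^2F_0(x)^{-1}=\operatorname{Cov}(V)$, where $V$ has density proportional to $e^{\langle\theta,\cdot\rangle}$ on $2B$ and $\theta=\nabla F_0(x)$.

If $x\in B$, then $x+B\subset2B$, and Jensen's inequality gives $\mathbb Ee^{\langle\theta,U\rangle}\ge2^{-d}e^{\langle\theta,x\rangle}$. Thus $0\le F_0\le d\log2$ on $K$.

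Fix $x\in K$. Write $\|v\|=N(Av)$, where we may assume that the rows $a_i$ of $A$ are nonzero. Let $\sigma_i^2=\operatorname{Var}\langle a_i,V\rangle>0$. A real log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Hence
$$\mathbb E|\langle a_i,V\rangle|\ge\int_0^{\sigma_i/2}(1-2s/\sigma_i)\,ds=\sigma_i/4 .$$
A sign-invariant norm is monotone in the absolute values of the coordinates. With Jensen's inequality, this gives
$$N(\sigma_1,\dots,\sigma_m)\le4\,\mathbb EN(AV)=4\,\mathbb E\|V\|\le8 .$$

The last step is a finite-dimensional form of the factorization argument of Maurey (1974). The function $\Psi(z)=N(\sqrt{z_1},\dots,\sqrt{z_m})^2$ is concave and homogeneous of degree one. Let $\lambda$ be a supergradient at $(\sigma_1^2,\dots,\sigma_m^2)$. By homogeneity, $\Psi(z)\le\langle\lambda,z\rangle$ for all $z\ge0$, with equality at that point. Put $Q_x=\sum_i\lambda_ia_ia_i^T$. Then
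$$v^TQ_xv=\sum_i\lambda_i\langle a_i,v\rangle^2\ge\|v\|^2,\qquad\operatorname{tr}\big(Q_x\operatorname{Cov}(V)\big)=\sum_i\lambda_i\sigma_i^2\le64 .$$
Theorem 6 applies with $\kappa=8$. ∎

### Proof of Theorem 8

We first work in the space of symmetric $r\times r$ matrices, which has dimension $r(r+1)/2$, and assume that $K$ consists of positive semidefinite matrices. For $X\in K$, put
$$W=X+r^{-1/q}\,\mathrm{Id},\qquad F_0(X)=-r\log\det W.$$
The function $F_0$ is self-concordant, and $\|W\|\le2$. Since $\operatorname{tr}X\le r^{1-1/q}$,
$$0\le r\log\det(\mathrm{Id}+r^{1/q}X)\le r^2 .$$
So $\operatorname{osc}F_0$ is at most twice the dimension.

Use an eigenbasis of $W$, with eigenvalues $w_i$. The Hessian of $F_0$ is the quadratic form $V\mapsto r\sum_{i,j}V_{ij}^2/(w_iw_j)$. Hölder's inequality for Schatten norms, applied to $V=(VW^{q/2-1})W^{1-q/2}$, gives
$$\|V\|^2\le\|W\|^{2-q}\operatorname{tr}(V^2W^{q-2})\le\sum_{i,j}(w_i^{q-2}+w_j^{q-2})V_{ij}^2 .$$
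The right side therefore defines an admissible $Q_X$. Both quadratic forms are diagonal in the entries $V_{ij}$, $i\le j$. Hence
$$\operatorname{tr}\big(Q_X\nabla^2F_0(X)^{-1}\big)=\frac1r\sum_{i\le j}(w_i^{q-1}w_j+w_j^{q-1}w_i)\le\frac2r\sum_iw_i^{q-1}\sum_jw_j\le2\sum_iw_i^q\le8,$$
where the second inequality is Chebyshev's sum inequality. Theorem 6 applies.

Now let $K$ be a general subset of the unit ball of $r\times r$ matrices. Let $K'$ be the set of positive semidefinite $2r\times2r$ matrices $M$ with $\|M\|\le1$ whose upper right block satisfies $2M_{12}\in K$. If $X=U\Sigma V^T$ is a singular value decomposition of $X\in K$, then
$$M=\tfrac12\begin{pmatrix}U\\V\end{pmatrix}\Sigma\begin{pmatrix}U\\V\end{pmatrix}^T$$
belongs to $K'$ and has $2M_{12}=X$. Thus $M\mapsto2M_{12}$ maps $K'$ onto $K$. The losses $M\mapsto f_t(2M_{12})/2$ are convex and 1-Lipschitz. Run the preceding strategy on $K'$, in dimension $r(2r+1)\le3d$, and map its plays and queries back. ∎

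## Appendix C. Proofs of Theorems 10–12

A real variable has *tilt* $\beta\in[0,1/2]$ if its density is $(1-\beta z)\varphi(z)$. Its mean is then $-\beta/7$. For Theorems 10 and 11 we use the losses $f_t(x)=\langle\xi_t,x\rangle$, where the coordinates of $\xi_t$ are drawn independently with tilts chosen by the adversary. These losses are 1-Lipschitz for the $\ell_1$ norm.

The *history* consists of the plays, the queries and the observed values. Let $P_t$ be the orthogonal projection onto the span of the queries of round $t$. The feedback is equivalent to $P_t\xi_t$. Define
$$T_i=\sum_{t=1}^n(P_t)_{ii},\qquad M_i=\frac1n\sum_{t=1}^n|X_{t,i}|,$$
so that $\sum_iT_i\le kn$ and $\sum_iM_i\le1$.

Let $\mathbb P_0$ be the law of the history when all tilts are zero. Let $\mathbb P_i$ be its law when coordinate $i$ alone has tilt $\varepsilon$. Comparing with $e_i$ and averaging over $i$, we find that one of these $d$ adversaries forces
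$$\overline R_n\ge\frac{\varepsilon n}7\Big(1-\frac1d\sum_i\mathbb E_iM_i\Big).\tag{11}$$
If $\mathbb E_0(d\mathbb P_i/d\mathbb P_0)^2\le d^{1/4}$ for all $i$ in a set $\mathcal I$, then two applications of the Cauchy–Schwarz inequality give
$$\frac1d\sum_{i\in\mathcal I}\mathbb E_iM_i\le\frac{d^{1/8}}d\sum_i\sqrt{\mathbb E_0M_i}\le d^{-3/8}.\tag{12}$$

### Proof of Theorem 10

Lemma 14 and the chain rule give $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\varepsilon^2\mathbb E_0T_i$. As in Auer et al. (2002), Pinsker's inequality yields
$$\frac1d\sum_i\mathbb E_iM_i\le\frac1d+\varepsilon\sqrt{\frac{kn}{2d}}.$$
With $\varepsilon=\frac12\sqrt{d/(kn)}$, (11) gives $\overline R_n\ge0.01\sqrt{dn/k}$.

Since $(P_t)_{ii}\le1$, Lemma 14 also gives $\mathbb E_0(d\mathbb P_i/d\mathbb P_0)^2\le e^{\varepsilon^2n}$. With $\varepsilon=\frac12\sqrt{(\log d)/n}$, (11) and (12) give $\overline R_n\ge c\sqrt{n\log d}$. The larger of the two bounds proves the first claim.

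For the second claim, multiply the losses by $d^{1/q-1}$. This makes them 1-Lipschitz for the $\ell_q$ norm. ∎

### Proof of Theorem 11

By Theorem 10, we may assume that $d$ exceeds a large universal constant. Set
$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac{d\log d}{12kn}}\Big\},$$
so that $\varepsilon n\ge c\,r_n$ and $e^{3\varepsilon^2kn/d}\le d^{1/4}$. Let $\mathcal I=\{i:T_i\le2kn/d\}$. This set always has at least $d/2$ elements.

*Part (a).* Condition on the directions. Since the forecaster uses only differences, we keep only these in the history and let $P_t$ project onto the span of the directions of round $t$. The set $\mathcal I$ is then deterministic. For $i\in\mathcal I$, Lemma 14 gives
$$\mathbb E_0(d\mathbb P_i/d\mathbb P_0)^2\le e^{\varepsilon^2T_i}\le d^{1/4}.$$
By (12), $\frac1d\sum_i\mathbb E_iM_i\le\frac12+d^{-3/8}\le\frac34$. Average over the directions and apply (11).

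*Part (b).* The adversary draws independent Bernoulli marks $b_1,\dots,b_d$ with mean $\mu=d^{-2/3}$. Coordinate $i$ is *active* in round $t$ if $\sum_{s<t}(P_s)_{ii}\le2kn/d$. It has tilt $\varepsilon$ if it is marked and active, and tilt zero otherwise. Note that the elements of $\mathcal I$ are active throughout the game.

Fix all marks except $b_i$. Let $\mathcal L_t$ be the likelihood ratio of the history up to round $t$ between the two values of $b_i$, taken in either order. By Lemma 14,
$$\mathcal L_t^2\exp\Big(-\varepsilon^2\sum_{s\le t}(P_s)_{ii}\mathbb 1\{i\text{ is active in round }s\}\Big)$$
is a supermartingale under the law in the denominator. The sum never exceeds $2kn/d+1\le3kn/d$, so $\mathbb E\mathcal L_n^2\le d^{1/4}$. By the Cauchy–Schwarz inequality, every $[0,1]$-valued function $U$ of the history and of the other marks satisfies
$$\mathbb E[U\mid b_i=a]^2\le d^{1/4}\,\mathbb E[U\mid b_i=1-a],\qquad a\in\{0,1\}.\tag{13}$$

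We first show that the forecaster gains little. By (13) and the bound $\mathbb E[M_i\mid b_i=0]\le2\,\mathbb EM_i$,
$$\mathbb E\sum_ib_iM_i\le\mu d^{1/8}\sum_i\sqrt{2\,\mathbb EM_i}\le2d^{-1/24}.$$
Its expected total loss is thus at least $-\frac{\varepsilon n}7\cdot2d^{-1/24}$.

We next show that $\mathcal I$ is likely to contain a marked coordinate. Let $\nu$ be the probability that it contains none. Let $E_i$ be the event that $i\in\mathcal I$ and no other element of $\mathcal I$ is marked. Since $|\mathcal I|\ge d/2$,
$$\sum_i\mathbb P(E_i\mid b_i=0)\ge\sum_i\mathbb P(E_i,\,b_i=0)\ge\nu d/2.$$
The events $E_i\cap\{b_i=1\}$ are disjoint. By (13),
$$1\ge\mu\sum_i\mathbb P(E_i\mid b_i=1)\ge\mu d^{-1/4}\sum_i\mathbb P(E_i\mid b_i=0)^2\ge d^{1/12}\nu^2/4 .$$
Hence $\nu\le2d^{-1/24}$.

The total loss of each $e_i$ is a nonpositive drift plus a martingale. The drift equals $-\varepsilon n/7$ if $i$ is a marked element of $\mathcal I$. By Hoeffding's lemma, the expected maximum of the $d$ martingales at time $n$ is at most $\sqrt{2n\log d}$. Altogether,
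$$R_n\ge\frac{\varepsilon n}7\big(1-4d^{-1/24}\big)-\sqrt{2n\log d}\ge\frac{\varepsilon n}{14}-\sqrt{2n\log d}.$$
If $\sqrt{2n\log d}\le\varepsilon n/28$, this proves the claim. Otherwise the claim follows from Theorem 10. ∎

### Proof of Theorem 12

The adversary puts its noise on the coordinates that the forecaster is likely to examine. Let
$$\mathcal V=\Big\{v\in\mathbb R^d:\ v_j\ge\tfrac1{3d}\text{ for all }j,\ \ \sum_jv_j\le1\Big\}.$$
For $v\in\mathcal V$, let $P_t^v$ be the orthogonal projection onto the span of $\operatorname{diag}(\sqrt v)Y_{t,1}$ and $\operatorname{diag}(\sqrt v)Y_{t,2}$. Given the history before round $t$, the map
$$v\mapsto\Big(\tfrac13\,\mathbb E\big[(P_t^v)_{jj}\mid\text{history}\big]+\tfrac1{3d}\Big)_{j\le d}$$
is continuous from $\mathcal V$ to itself. It depends only on the history and on the forecaster's strategy. Let $v_t$ be its lexicographically smallest fixed point, which exists by Brouwer's theorem.

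The adversary plays $f_t(x)=\sum_j\sqrt{v_{t,j}}\,\xi_{t,j}x_j$, which is 1-Lipschitz for the Euclidean norm. The feedback is equivalent to $P_t^{v_t}\xi_t$.

Put $\varepsilon=\sqrt{(\log d)/(12n)}$. Under $\mathbb P_0$ all tilts are zero. Under $\mathbb P_i$, coordinate $i$ has tilt $\varepsilon/\sqrt{v_{t,i}}$, which is at most $1/2$ because $n\ge d\log d$. The conditional mean of the loss vector is then $-\varepsilon e_i/7$, so (11) still holds.

By Lemma 14 and the fixed point equation, the likelihood ratio of round $t$ has conditional second moment at most
$$1+\frac{\varepsilon^2}{v_{t,i}}\,\mathbb E\big[(P_t^{v_t})_{ii}\mid\text{history}\big]\le1+3\varepsilon^2 .$$
Thus $\mathbb E_0(d\mathbb P_i/d\mathbb P_0)^2\le d^{1/4}$ for every $i$. Apply (11) and (12). ∎

## Appendix D. Two information inequalities

The first lemma uses the fact that a few convolutions make Fisher information finite, a phenomenon studied by Bobkov, Chistyakov and Götze (2014).

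**Lemma 13.** Let $V_1,\dots,V_6$ be log-concave vectors in $\mathbb R^2$ with identity covariance. Let $\zeta_1,\dots,\zeta_6$ have density $\varphi$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^2$. If all these variables are independent, then
$$I\Big(\gamma;\ \varepsilon\gamma+\sum_{j=1}^6\zeta_jV_j\Big)\le480\,\varepsilon^2 .$$

**Proof.** Let $z$ be Gaussian and independent of $\zeta_1$. De Bruijn's identity and the decrease of Fisher information under convolution (Stam, 1959) give
$$I(z;z+\zeta_1)=h(z+\zeta_1)-h(\zeta_1)\le\tfrac12\cdot10\cdot\operatorname{Var}z.\tag{14}$$

Split the $V_j$ into three pairs. To a pair $(V,V')$ associate
$$U=\frac{|V|^2+|V'|^2}{\det(V,V')^2}.$$
Given $V$, the variable $\det(V,V')/|V|$ is log-concave with variance one, so its density is at most one. The same holds with $V$ and $V'$ exchanged. A union bound gives $\mathbb P(U>s)\le\sqrt{32/s}$. The minimum $U_*$ over the three pairs therefore satisfies
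$$\mathbb EU_*\le\int_0^\infty\min\{1,(32/s)^{3/2}\}\,ds=96 .$$

The $V_j$ are independent of $\gamma$, so conditioning on them can only increase the mutual information. After conditioning, relabel them so that $(V_1,V_2)$ attains $U_*$, and write $\gamma=z_1V_1+z_2V_2$. The coefficients are Gaussian, and Cramer's rule gives $\operatorname{Var}z_1+\operatorname{Var}z_2=U_*$.

The observation is a function of $\varepsilon z_1+\zeta_1$, $\varepsilon z_2+\zeta_2$ and the independent variables $\zeta_3,\dots,\zeta_6$. Since $\zeta_1$ and $\zeta_2$ are independent, the conditional information is at most
$$I(z_1;\varepsilon z_1+\zeta_1)+I(z_2;\varepsilon z_2+\zeta_2)\le5\varepsilon^2U_*,$$
by (14). Take the expectation. ∎

The second lemma measures how much a linear observation reveals about one coordinate. Audibert et al. (2011) prove a bound of this type for an unweighted sum of Bernoulli variables. We need arbitrary real weights, and obtain them by integration by parts.

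**Lemma 14.** Let $\xi$ have independent coordinates with tilts $\beta_j\in[0,1/2]$, where $\beta_i=0$. Let $\xi'$ be defined in the same way, except that coordinate $i$ has tilt $\varepsilon\le1/2$. For every orthogonal projection $P$, the $\chi^2$ divergence between the laws of $P\xi$ and $P\xi'$, in either order, is at most $\varepsilon^2P_{ii}$.

**Proof.** The density of the law of $P\xi'$ with respect to that of $P\xi$ is $1-\varepsilon\,\mathbb E[\xi_i\mid P\xi]$, which is at least $1/2$. It therefore suffices to prove
$$\mathbb E\big(\mathbb E[\xi_i\mid P\xi]^2\big)\le P_{ii}/2.\tag{15}$$

Let $\tau(z)=(1-z^2)/6$, so that $(\tau\varphi)'(z)=-z\varphi(z)$. Let $\varphi_j$ be the density of $\xi_j$, and put
$$s_j=-\frac{\varphi_j'}{\varphi_j}(\xi_j)=-\frac{\varphi'}{\varphi}(\xi_j)+\frac{\beta_j}{1-\beta_j\xi_j}.$$
The first term on the right has second moment $10$, by the symmetry of $\varphi$, and the second is bounded by one. Thus $\mathbb Es_j^2\le18$. Also $\mathbb Es_j=0$.

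Put $a=Pe_i$. Any smooth function $H$ with $H(z)=H(Pz)$ satisfies $\partial_iH=\sum_ja_j\partial_jH$. All the densities vanish at $\pm1$, so integrating by parts twice gives
$$\mathbb E[\xi_iH(\xi)]=\mathbb E[\tau(\xi_i)\partial_iH(\xi)]=\sum_ja_j\,\mathbb E[\tau(\xi_i)\partial_jH(\xi)]=\mathbb E[WH(\xi)],$$
where
$$W=a_i\xi_i+\tau(\xi_i)\sum_{j\ne i}a_js_j .$$
Consequently $\mathbb E[\xi_i\mid P\xi]=\mathbb E[W\mid P\xi]$. The terms of $W$ are orthogonal, so
$$\mathbb EW^2\le\frac{a_i^2}7+\frac{18}{36}\sum_{j\ne i}a_j^2\le\frac{|a|^2}2=\frac{P_{ii}}2 .$$
Jensen's inequality now gives (15). ∎
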